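\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{bm}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage[T1]{fontenc}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\bm{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE \bf Non-Bayesian Social Learning with Negatively Weighted Views}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multiview social learning, every agent keeps one belief per view and pools these beliefs with positive weights. Such weights can outvote a misleading view, but they cannot cancel a bias shared by all views. We ask which real weights keep the algorithm convergent on every network. For switching networks, the answer is governed by whether a signed law on binary words, built from the weights, is a probability law. For switching networks with a fixed centrality, it is given by two explicit inequalities, and the worst networks are a pair of agents and a round-robin tournament. For static networks and moderate weights, it is that the signed law has nonnegative asymptotic variance. In all three settings, if no self-confidence is imposed on the agents, a negative weight is possible exactly when there are at least four views. Examples from cooperative localization show that the three criteria differ.
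\end{abstract}

\section{Introduction}
Networked signal and information processing \cite{vlaski} lets a group of devices solve inference problems that none of them can solve alone. Its basic operation is averaging, which suppresses noise but preserves a bias common to all measurements. Such a bias is usually removed by subtraction. A satellite receiver, for example, combines ranges measured at two frequencies with one positive and one negative coefficient.

Non-Bayesian social learning \cite{jadbabaie,lalitha,nedic} applies averaging to beliefs. Sui, Cao, Vlaski, Guan and Leng \cite{sui} extended it to agents with $p$ views of the environment. In their algorithm, view $l$ has its own belief and a weight $\gamma_l>0$ in the aggregation step. They proved that a static network learns the true state when the $\gamma$-weighted evidence favors it, and they named negative feedback between views as a possible extension.

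Negative coefficients have been studied in other models, including consensus with antagonistic links \cite{altafini}, interdependent topics coupled through a Kronecker product \cite{parsegov}, and signed multi-topic models of social power \cite{luan}. The multiview matrix has neither signs on the links between agents nor the form of a Kronecker product, and for negative weights it is not stochastic. General tools do apply. A given static network can be tested eigenvalue by eigenvalue \cite{fax}, and quadratic constraints yield sufficient conditions over time-varying graphs \cite{svl}. We know of no result, however, that identifies the admissible view weights beyond the positive ones.

A designer who is free to alter the Bayesian step could instead raise a likelihood to a negative power. We keep the algorithm of \cite{sui} as it is and ask how far its convergence theorem extends: \emph{which real weights can be handed to the agents without knowing their network?}

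In this work, we give necessary and sufficient conditions for two classes of time-varying networks, and for static networks when no weight is large. The conditions involve a signed version of the process that records repeated letters in a random word. It has the product property of the one-dependent processes that Aaronson, Gilat, Keane and de Valk constructed algebraically \cite{agkv}. Our static analysis starts from the reduction in \cite{fax}, and our energy function is a quadratic certificate of the kind used in \cite{svl}. Here the certificate is explicit, and we prove that it loses nothing. Whenever one of our necessary conditions fails, we construct a network on which learning fails although every signal is correctly modelled.

Section II describes the model. Section III states the assumptions and proves the results. Section IV works out two localization examples, and Section V lists the questions that remain.

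\section{Preliminaries and the model}

\subsection{Problem formulation}
A group of $n\ge2$ agents seeks the true state $\theta^*$ in a finite set $\Theta$. At time $t=1,2,\ldots$, agent $i$ observes a signal $s^l_{i,t}$ from each view $l=1,\ldots,p$, where $p\ge2$. The array of signals is i.i.d.\ over time under the true law $\mathbb P^*$, with arbitrary dependence among agents and views. Agent $i$ interprets view $l$ through a possibly incorrect signal structure $\ell^l_i(\cdot|\theta)$ and holds a belief $\mu^l_{i,t}$ on $\Theta$.

Fix $\theta\ne\theta^*$ and write
\[
\nu^l_{i,t}=\log\frac{\mu^l_{i,t}(\theta)}{\mu^l_{i,t}(\theta^*)},\qquad
L^l_{i,t}=\log\frac{\ell^l_i(s^l_{i,t}|\theta)}{\ell^l_i(s^l_{i,t}|\theta^*)},
\]
and $K^l_i=\mathbb E^*[L^l_{i,t}]$. A positive $K^l_i$ means that view $l$ misleads agent $i$. Omitting an index denotes the vector over that index.

\subsection{Social learning strategies with signed weights}
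Let $\gamma=(\gamma_1,\ldots,\gamma_p)^\top$ have \emph{nonzero real} entries with sum one. With a row-stochastic matrix $A_t$ at time $t$, the aggregation and Bayesian steps of \cite{sui} combine into
\begin{multline*}
\mu^l_{i,t+1}(\theta)\propto\ell^l_i(s^l_{i,t+1}|\theta)\\
\times\prod_{j}\mu^l_{j,t}(\theta)^{\gamma_l[A_t]_{ij}}\prod_{k\ne l}\mu^k_{i,t}(\theta)^{\gamma_k}.
\end{multline*}
We write $A_t=(1-\eps)I+\eps W_t$, with $W_t$ row-stochastic and $\eps\in(0,1]$ fixed. Thus $1-\eps$ is a self-confidence imposed on all agents, and $\eps=1$ imposes none. We call $(W_t)$ the network.

Without signals, the log-belief ratios follow the recursion
\begin{equation}\label{rec}
\begin{gathered}
x^l_{t+1}=h_t-e^l_t,\\
h_t=\sum_k\gamma_kx^k_t,\qquad e^l_t=\eps\gamma_l(I-W_t)x^l_t,
\end{gathered}
\end{equation}
where $x^l_t\in\mathbb R^n$. In particular,
\begin{equation}\label{hrec}
h_{t+1}=h_t-\sum_l\gamma_le^l_t.
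\end{equation}
Let $\Phi(t,s)$ be the matrix that maps $x_s$ to $x_t$. With signals,
\begin{equation}\label{sum}
\nu_t=\Phi(t,0)\nu_0+\sum_{s=1}^t\Phi(t,s)L_s.
\end{equation}

Put $\Gamma=\operatorname{diag}(\gamma)$, $g_k=\sum_l\gamma_l^k$, and
\[
M(w)=\one\gamma^\top-w\Gamma,\quad M_0=M(\eps),\quad M_1=\eps\Gamma.
\]
One step of \eqref{rec} is the matrix $M_0\otimes I+M_1\otimes W_t$. On an eigenvector of $W_t$ with eigenvalue $\lambda$, it acts as $M(\eps(1-\lambda))$.

For small complex $w$, the matrix $M(w)$ has $p-1$ eigenvalues near zero. The remaining one solves $\sum_l\gamma_l/(z+w\gamma_l)=1$, so
\begin{equation}\label{exp}
z=1-g_2w+(g_3-g_2^2)w^2+O(|w|^3).
\end{equation}
Hence $M(w)$ has spectral radius below one for small $w>0$.

\section{Assumptions and results}

We consider three classes of networks.

\begin{assumption}[Communication network]
The network is of one of the following types.

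a) \emph{Switching}: for some $\eta>0$ and $B\ge1$, all diagonal entries and all positive entries of every $W_t$ are at least $\eta$, and the union of any $B$ consecutive graphs is strongly connected.

b) \emph{Balanced}: it is switching, and one positive probability vector $\pi$ satisfies $\pi W_t=\pi$ for all $t$.

c) \emph{Static}: $W_t=W$ is irreducible with a positive diagonal entry. Its stationary distribution is denoted by $\pi$.
\end{assumption}

The static class is that of \cite{sui}. The balanced class contains the doubly stochastic sequences of \cite{nedic}.

\begin{assumption}[Belief and signal structure]
All initial beliefs are positive, and all $L^l_{i,t}$ are integrable.
\end{assumption}

Let $\osc(x)=\max_{l,i,j}|x^l_i-x^l_j|$. A network is \emph{stable} if, for some $C$ and $\varrho<1$, all solutions of \eqref{rec} started at any time $s$ satisfy $\osc(x_t)\le C\varrho^{t-s}\osc(x_s)$. It is \emph{explosive} if it has a period $T$ and $\Phi(T,0)$ has an eigenvalue of modulus greater than one. Given $\eps$, we call $\gamma$ \emph{safe} for a class if every network in the class, of every size, is stable. Constants $C$ may change from line to line but never depend on time.

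The first lemma translates these notions into learning.

\begin{lemma}\label{learn}
a) Let Assumptions 1 and 2 hold on a stable network. If the network is balanced or static, then for all $j$ and $k$,
\begin{equation}\label{drift}
\lim_{t\to\infty}\frac{\nu^k_{j,t}}t=\sum_l\gamma_l\sum_i\pi_iK^l_i,\quad\mathbb P^*\text{-a.s.}
\end{equation}
On a switching network, \eqref{drift} holds with any probability vector $\pi$ if $K^l_i$ does not depend on $i$. In either case, all beliefs concentrate on $\theta^*$ if the limit is negative for every $\theta\ne\theta^*$.

b) On an explosive network, there is a two-state problem with correctly specified signals and all $K^l_i=-1/2$ for which
\[
\lim_{k\to\infty}\max_{i,l}\mathbb P^*\big(\mu^l_{i,kT}(\theta^*)<1/2\big)=1/2.
\]
In particular, the network is not stable.
\end{lemma}
\begin{proof}
a) Stability makes $e_t$ decay geometrically. By \eqref{rec} and \eqref{hrec}, all entries of $x_t$ then converge geometrically to one number. Thus $\Phi(t,s)=\one\psi_s+O(\varrho^{t-s})$, with bounded deterministic row vectors $\psi_s$. Integrability gives $\max_{s\le t}\|L_s\|=o(t)$ almost surely, so \eqref{sum} becomes
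\[
\nu_t=\one\sum_{s\le t}\psi_sL_s+o(t).
\]
Split $L_s-K$ into a bounded centered part and a remainder of expected norm at most $\delta$. The strong law, applied to the weighted first part and to the norm of the second, gives $\limsup_t t^{-1}|\sum_{s\le t}\psi_s(L_s-K)|\le C\delta$. Let $\delta\to0$.

It remains to compute $\psi_sK$. If $\pi W_t=\pi$, then $\pi h_t$ is conserved, so $\psi_s=\gamma^\top\otimes\pi$. If instead $K^l_i=K^l_1$ for all $i$, one step maps $K$ to the constant vector with entries $\sum_l\gamma_lK^l_1$.

b) Take uniform initial beliefs, independent $\mathcal N(0,1)$ signals, and signal structures $\mathcal N(0,1)$ for $\theta^*$ and $\mathcal N(1,1)$ for $\theta$. Every entry of $\nu_t$ is Gaussian with mean $-t/2$. Let $y\Phi(T,0)=\Lambda y$, with $y\ne0$ and $|\Lambda|>1$. Then $y\nu_{kT}$ contains the independent summand $\Lambda^{k-1}yL_T$. Some entry of $\nu_{kT}$ therefore has variance at least $|\Lambda|^{2k}/C$, which proves the claim.
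\end{proof}

Every necessity statement below is proved by constructing an explosive network.

For a binary word $b=b_1\cdots b_N$, define
\[
M_b=M_{b_N}\cdots M_{b_1},\qquad r(b)=\gamma^\top M_b\one.
\]
We call $r$ the \emph{repeat law}. For positive weights it has a simple meaning. Draw $N+1$ views independently from $\gamma$, and mark each immediate repetition with probability $\eps$. Then $r$ is the law of the marks. For arbitrary weights, $r(\emptyset)=1$ and $r(1^N)=\eps^Ng_{N+1}$. Since $M_0+M_1=\one\gamma^\top$, all words $b,b'$ satisfy
\begin{equation}\label{onedep}
r(b0b')+r(b1b')=r(b)r(b').
\end{equation}
So if $r\ge0$, it is the law of a stationary process in which blocks separated by one letter are independent. We shall see that this can happen even when a weight is negative.

\begin{theorem}\label{switch}
The vector $\gamma$ is safe for switching networks if and only if

a) $r(b)\ge0$ for every binary word $b$, and

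b) $\eps|\gamma_l|\le1/2$ whenever $\gamma_l=\gamma_k$ for some $k\ne l$.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Group the views by equal weights. Let $U\subseteq\mathbb R^p$ consist of the vectors that are constant on each group, and $U'$ of those that sum to zero on each group. These spaces are complementary and invariant under $M_0$ and $M_1$, so we treat them separately.

On $U'$, only repeated weights occur and $h_t=0$. The matrix $I-W_t$ increases oscillation by a factor of at most $2(1-\eta)$. By b), each step therefore contracts oscillation by $1-\eta$.

By the Vandermonde determinant, the vectors $M_1^j\one$ with $0\le j<p$ span $U$. As the weights are nonzero, the functionals $\gamma^\top M_1^k$ with $0\le k<p$ span its dual. By a) and \eqref{onedep},
\[
\|M_b|_U\|\le C\max_{j,k<p}r(1^jb1^k)\le Cr(b).
\]
Expand the product of $N$ steps as
\begin{equation}\label{words}
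\Phi(s+N,s)=\sum_{b\in\{0,1\}^N}M_b\otimes W^b,
\end{equation}
where $W^b=W_{s+N-1}^{b_N}\cdots W_s^{b_1}$.

Fix an odd $J\ge nB$. A product of $J$ consecutive matrices $W_t$ has all entries at least $\eta^J$, so it contracts oscillation by $1-\eta^J$. No stochastic matrix increases oscillation. In a word of length $N$, select $\lfloor N/(J+1)\rfloor$ blocks of length $J$ separated by single letters. Under $r$ they are independent, and each equals $1^J$ with probability $\eps^Jg_{J+1}$, which is positive because $J+1$ is even. On $U$ we obtain
\[
\osc(x_{s+N})\le C\big(1-(\eps\eta)^Jg_{J+1}\big)^{\lfloor N/(J+1)\rfloor}\osc(x_s).
\]

\emph{Necessity.} If b) fails, take two agents who give weight $a<1$ to each other. The difference of $x^l-x^k$ between them is multiplied by $-2a\eps\gamma_l$ at each step. This is explosive for $a$ near one.

Now suppose $r(b)<0$ for a word $b$ of length $N$. By \eqref{exp}, we can fix $\lambda\in(0,1)$ such that $M(\eps\lambda)$ has spectral radius below one. Say that an agent \emph{holds} if it listens only to itself. Say that it \emph{follows} $j$ if it gives weight $\lambda$ to $j$ and the rest to itself. If $j$ holds, then after one step all its $p$ coordinates equal its entry $h(j)$ of $h$. From then on, the deviation of a follower from $h(j)\one$ is multiplied by $M(\eps\lambda)$ at each step and tends to zero.

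Take two agents $\mathsf o,\mathsf u$ and one further agent for each word of length $N$. A period has three phases, and agents not mentioned in a phase hold.
\begin{enumerate}
\item For $R$ steps, agent $b$ follows $\mathsf o$ and all other words follow $\mathsf u$.
\item For $k=1,\ldots,N$ in turn, each word listens only to the word obtained by flipping its $k$th letter.
\item For $R$ steps, $\mathsf u$ follows $0^N$.
\end{enumerate}
The matrix of a period converges as $R\to\infty$. In the limit, \eqref{words} shows that the value of $h(0^N)$ after the second phase is $(1-r(b))h(\mathsf u)+r(b)h(\mathsf o)$. The third phase passes this value to $\mathsf u$. The limiting matrix thus multiplies the functional $h(\mathsf u)-h(\mathsf o)$ by $1-r(b)>1$.

By continuity, an eigenvalue of modulus greater than one persists for large finite $R$. It also persists when each $W_t$ is replaced by $(1-\delta)W_t+\delta\one\one^\top/n$ with small $\delta>0$. The resulting network is switching and explosive.
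\end{proof}

This construction repeatedly shifts all influence to a few agents. When the centrality is fixed, two inequalities replace the infinite family in Theorem \ref{switch}. Define
\begin{align*}
P&=\eps^{-1}I+2\Gamma-3\gamma\gamma^\top,\\
Q&=\eps^{-1}I-2\Gamma+\gamma\gamma^\top.
\end{align*}
Both are rank-one perturbations of diagonal matrices. In particular, $P\succeq0$ is equivalent to
\begin{equation}\label{scalar}
\min_l(1+2\eps\gamma_l)>0,\qquad\sum_l\frac{\eps\gamma_l^2}{1+2\eps\gamma_l}\le\frac13,
\end{equation}
and $Q\succeq0$ is automatic if $\eps\gamma_l\le1/2$ for all $l$.

\begin{theorem}\label{bal}
The vector $\gamma$ is safe for balanced networks if and only if $P\succeq0$ and $Q\succeq0$. Otherwise, there is an explosive balanced network in which the agents communicate in disjoint pairs with symmetric weights.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} The vectors whose blocks $x^l$ are constant form an invariant subspace on which $\osc$ vanishes. Its complement $\{x:\pi x^l=0\text{ for all }l\}$ is also invariant, and $\osc$ is a norm on it. We work in this complement.

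Use the inner product $\langle y,y'\rangle=\sum_i\pi_iy_iy'_i$. For a symmetric $p\times p$ matrix $S$, write
\[
[e,f]_S=\sum_{l,k}S_{lk}\langle e^l,f^k\rangle,\qquad[e]_S=[e,e]_S.
\]
The matrix $(W_t-\eta I)/(1-\eta)$ is stochastic and preserves $\pi$, so it is a contraction. Expanding this fact gives
\[
2\langle y,(I-W_t)y\rangle\ge(1+\eta)\|(I-W_t)y\|^2.
\]
Take $y=x^l_t$, multiply by $\eps\gamma_l^2$, and sum over $l$. After the first step, \eqref{rec} and \eqref{hrec} give
\begin{equation}\label{back}
x^l_t=h_t+\sum_k\gamma_ke^k_{t-1}-e^l_{t-1}.
\end{equation}
With $\delta=\eta/\eps$, the sum therefore reads
\[
2\Big\langle h_t,\sum_l\gamma_le^l_t\Big\rangle+2[e_t,e_{t-1}]_{\gamma\gamma^\top-\Gamma}\ge(\eps^{-1}+\delta)[e_t]_I.
\]
Put $P'=P+\delta I$ and $Q'=Q+\delta I$. Using \eqref{hrec}, we find
\[
\|h_{t+1}\|^2-\|h_t\|^2\le-\tfrac12[e_t]_{P'+Q'}+\tfrac12[e_t,e_{t-1}]_{Q'-P'}.
\]
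Hence the energy $V_t=\|h_t\|^2+\frac14[e_{t-1}]_{P'+Q'}$ satisfies
\begin{align*}
V_t-V_{t+1}&\ge\tfrac14[e_t+e_{t-1}]_{P'}+\tfrac14[e_t-e_{t-1}]_{Q'}\\
&\ge\tfrac\delta2\big([e_t]_I+[e_{t-1}]_I\big).
\end{align*}
With $E=\sum_{\tau=t-1}^{t+B-1}[e_\tau]_I$, this gives $V_t-V_{t+B}\ge\delta E/2$.

We next bound $V_t$ by $E$. For $t\le\tau<t+B$, equations \eqref{hrec} and \eqref{back} give $\|x^l_\tau-h_t\|\le C\sqrt E$. Since $(I-W_\tau)x^l_\tau=e^l_\tau/(\eps\gamma_l)$, it follows that $\|(I-W_\tau)h_t\|\le C\sqrt E$. On the other hand, connectivity and $\pi h_t=0$ imply
\begin{multline*}
\sum_{\tau=t}^{t+B-1}\langle h_t,(I-W_\tau)h_t\rangle\\
=\frac12\sum_{\tau,i,j}\pi_i[W_\tau]_{ij}\big(h_t(i)-h_t(j)\big)^2\ge\frac{\|h_t\|^2}C.
\end{multline*}
Thus $V_t\le CE$, and the energy falls by a fixed factor every $B$ steps. It dominates $\osc(x_t)^2/C$ by \eqref{back}, and it is at most $C\osc(x_{t-1})^2$. This proves stability.

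\emph{Necessity of $Q\succeq0$.} For real $z\le-1$, let $u$ be the least eigenvalue of $\gamma\gamma^\top/(1-z)-\Gamma$, with eigenvector $e$. If $Q\not\succeq0$, then $u<-1/(2\eps)$ at $z=-1$. By continuity, some $z<-1$ has $w=z/u\in(0,2\eps)$. Put
\[
h=\frac{\gamma^\top e}{1-z},\qquad x_l=\frac{h-e_l}z.
\]
Then $\gamma^\top x=h$ and $w\gamma_lx_l=e_l$, so $x\ne0$ and $M(w)x=zx$. Two agents who give weight $w/(2\eps)$ to each other therefore form an explosive network.

\emph{Necessity of $P\succeq0$.} If \eqref{scalar} fails, there is $\eps'\in(0,\eps)$ with
\[
\min_l(1+2\eps'\gamma_l)>0,\qquad\sum_l\frac{\eps'\gamma_l^2}{1+2\eps'\gamma_l}>\frac13.
\]
Indeed, the sum is continuous in $\eps'$ until its first denominator vanishes, where it tends to $+\infty$.

Label the agents by $j\in\mathbb Z/n\mathbb Z$, and at time $t$ pair $j$ with $t-j$. This is a round-robin schedule. If $R_t$ is the corresponding permutation matrix, then $W_t=I-(\eps'/\eps)(I-R_t)$ is a balanced network of period $n$.

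Let $\omega$ be half the angle between adjacent $n$th roots of unity. For $\rho\ge1$ and $\zeta=\rho\exp(\mathrm i\omega)$, set
\[
y_l=\frac1{1+2\eps'\gamma_l\re(1/\zeta)},\qquad\sigma=2\eps'\sum_l\gamma_l^2y_l.
\]
The denominators are positive. Consider the equation
\begin{equation}\label{robin}
\sigma\re\frac1{\zeta(1-\zeta)}=1.
\end{equation}
At $\rho=1$ its left side is $\sigma(\cos\omega+1/2)$, which exceeds one for large $n\ge3$. As $\rho\to\infty$ it tends to zero. Hence \eqref{robin} has a solution $\rho>1$. For this solution, put
\[
h=\frac{\mathrm i\sigma}{1-\zeta},\qquad f_l=\frac{h-2\mathrm i\eps'\gamma_ly_l}\zeta.
\]
Then $\sum_l\gamma_lf_l=h$, and \eqref{robin} gives $\im f_l=y_l$. Therefore
\[
\zeta f_l=h-\eps'\gamma_l(f_l-\overline{f_l}).
\]
Define $x^l_{j,t}=\rho^t\re\big(f_l\exp(\mathrm i\omega(t-2j))\big)$. Applying $R_t$ replaces $f_l$ by $\overline{f_l}$, so the last identity says that $x_t$ solves \eqref{rec}. Since $x_n=-\rho^nx_0\ne0$, the network is explosive.
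\end{proof}

Theorem \ref{bal} shows that every real weight vector becomes safe for balanced networks with enough self-confidence, and it gives the exact amount.

For static networks, the relevant quantity is
\[
v=\eps g_2+2\eps^2g_3-3\eps^2g_2^2.
\]
It equals $r(1)-r(1)^2+2(r(11)-r(1)^2)$, the asymptotic variance per letter of the number of ones under the repeat law. A signed law can have negative variance. To show that nothing else obstructs convergence for moderate weights, we need a moment inequality.

\begin{lemma}\label{mom}
Let $X\in[-1,1]$ be a random variable with mean $\bar x$ and central moments $m_2,m_3$. If $3\sigma\ge4+2\bar x$, then
\[
\sigma^2(\sigma-\bar x)+\sigma m_2\ge2m_3.
\]
\end{lemma}
\begin{proof}
Put $a=1+\bar x$, so that $Y=X-\bar x$ lies in $[-a,2-a]$. By monotonicity we may take $\sigma=2(1+a)/3$, and then $\sigma-\bar x=(5-a)/3$. For any real $c$, taking expectations in $(Y-2+a)(Y+c)^2\le0$ gives
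\[
2m_3-\sigma m_2\le(4-2a-4c-\sigma)m_2+2(2-a)c^2.
\]
If $a\ge1/2$, take $c=1/2$. The right side is at most $3/4$, while $\sigma^2(\sigma-\bar x)\ge1$.

If $a\le1/2$, take $c=a$. The coefficient of $m_2$ is $(10-20a)/3\ge0$, and $m_2\le a(2-a)$. So the right side is at most $\frac23a(2-a)(5-7a)$. Subtracting this from $\sigma^2(\sigma-\bar x)$ leaves
\[
\tfrac2{27}(10-72a+177a^2-65a^3)\ge\tfrac2{27}\big(1+(3-12a)^2\big),
\]
which is positive.
\end{proof}

\begin{theorem}\label{stat}
For static networks:

a) safety implies $v\ge0$ and $Q\succeq0$;

b) $P\succeq0$ and $Q\succeq0$ imply safety;

c) if $\eps\max_l|\gamma_l|\le1/4$, then $\gamma$ is safe if and only if $v\ge0$.
\end{theorem}
\begin{proof}
a) The two-agent network in the proof of Theorem \ref{bal} is static, so $Q\succeq0$ is necessary. If $v<0$, choose $\eps'<\eps$ for which the corresponding value $v'$ is still negative. Let $W=I-(\eps'/\eps)(I-S)$, where $S$ is the cyclic shift of $n$ agents. One of its modes has $w=\eps'(1-\exp(\mathrm i\omega))$, where $\omega$ is now the angle between adjacent $n$th roots of unity. By \eqref{exp},
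\[
|z|^2=1-v'\omega^2+O(\omega^3),
\]
so a long ring is explosive.

b), c) Triangularize $W$ modulo the constant vectors. Its remaining eigenvalues satisfy $|\lambda|<1$. It is therefore enough to show that $M(w)$ has spectral radius below one throughout the open disc
\[
\{w:|w-\eps|<\eps\}=\{w:2\re(1/w)>1/\eps\}.
\]
This holds for small $w>0$, and the disc is connected. So it suffices to exclude an eigenvalue $z=\exp(\mathrm i\phi)$.

Suppose $M(w)x=zx$ with $x\ne0$. Put $h=\gamma^\top x$, $e_l=w\gamma_lx_l$ and $u=z/w$, scaled so that $\sum_l|e_l|^2=1$. Then
\begin{equation}\label{eig}
(u+\gamma_l)e_l=\gamma_lh,\qquad\gamma^\top e=(1-z)h.
\end{equation}
Let $\bar\gamma,m_2,m_3$ be the mean and central moments of $\gamma_l$ under the probabilities $|e_l|^2$, and let
\[
\sigma=|\gamma^\top e|^2=2|h|^2(1-\cos\phi).
\]
Multiplying the first equation in \eqref{eig} by $\overline{e_l}$ and summing gives
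\begin{equation}\label{umean}
u+\bar\gamma=|h|^2(1-\bar z).
\end{equation}
Since $1/w=u\bar z$, we obtain
\begin{equation}\label{key}
1/\eps<2\re(1/w)=\sigma+2(\sigma-\bar\gamma)\cos\phi.
\end{equation}
The right side is at most
\[
\max\{3\sigma-2\bar\gamma,\,2\bar\gamma-\sigma\}=1/\eps-\min\{e^*Pe,\,e^*Qe\}.
\]
This is a contradiction under the hypothesis of b).

Under the hypothesis of c), $2\bar\gamma-\sigma\le1/(2\eps)$. Thus \eqref{key} forces $\sigma>\bar\gamma$ and $3\sigma>1/\eps+2\bar\gamma>0$. In particular $h\ne0$. With $\chi=|h|^{-2}$, inequality \eqref{key} becomes
\begin{equation}\label{key2}
3\sigma-2\bar\gamma-1/\eps>\chi\sigma(\sigma-\bar\gamma).
\end{equation}
Write $d_l=\gamma_l-\bar\gamma$. Taking squared moduli in \eqref{eig} and using \eqref{umean} gives $\gamma_l^2=|e_l|^2(\sigma+\chi\sigma d_l+\chi d_l^2)$. Hence
\[
g_2=\sigma+\chi m_2,\qquad g_3=\bar\gamma g_2+\chi(\sigma m_2+m_3).
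\]
By \eqref{key2} and $g_2\ge\sigma$,
\begin{align*}
-v/\eps^2&=g_2(3\sigma-2\bar\gamma-1/\eps+3\chi m_2)\\
&\qquad-2\chi(\sigma m_2+m_3)\\
&>\chi\big(\sigma^2(\sigma-\bar\gamma)+\sigma m_2-2m_3\big).
\end{align*}
Lemma \ref{mom}, applied to $4\eps\gamma_l$ and $4\eps\sigma$, shows that the last expression is nonnegative. So $v\ge0$ excludes eigenvalues on the unit circle. Together with a), this proves c).
\end{proof}

The three criteria agree on the number of views that negative feedback requires.

\begin{corollary}\label{four}
Let $\eps=1$.

a) In each of the three classes, a safe vector with a negative entry exists if and only if $p\ge4$.

b) For $p\ge4$, the least possible entry of a vector that is safe for balanced networks is $-(p-2)/(3p-2)$.
\end{corollary}
\begin{proof}
a) The explosive networks in Theorem \ref{stat}a) belong to all three classes. So in each class, safety implies $v\ge0$ and $Q\succeq0$. As $g_3\le g_2^{3/2}$, the first condition gives $g_2\le1$, and hence $|\gamma_l|<1$ for all $l$. For two positive weights, the corresponding principal minor of $Q$ gives $(1-\gamma_l)(1-\gamma_k)\ge\gamma_l\gamma_k$, that is, $\gamma_l+\gamma_k\le1$. If some weight is negative, the positive weights sum to more than one, so there are at least three of them.

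Conversely, let $p\ge4$ and $\gamma=(q,\ldots,q,-c)^\top$, with $0<c\le1/(3p-4)$. Then $3c\le q\le3/8$. On vectors $(y,\ldots,y,y')^\top$, the two matrices act by
\begin{equation}\label{two}
M_0=\begin{bmatrix}(p-2)q&-c\\(p-1)q&0\end{bmatrix},\quad
M_1=\begin{bmatrix}q&0\\0&-c\end{bmatrix}.
\end{equation}
Both preserve the cone $|y'|\le3y$; for $M_0$ this uses $p-1\le3(p-3)$. The cone contains $\one$, and $\gamma^\top$ is nonnegative on it. Thus $r\ge0$, and $\gamma$ is safe for switching networks by Theorem \ref{switch}. It is then safe for balanced networks, and for static ones by Theorems \ref{bal} and \ref{stat}b).

b) Put $y_l=1+2\gamma_l$, so that $\sum_ly_l=p+2$. Condition \eqref{scalar} says that all $y_l>0$ and $\sum_l1/y_l\le p-2/3$. By Cauchy--Schwarz, this requires
\[
\frac1{y_p}+\frac{(p-1)^2}{p+2-y_p}\le p-\frac23,
\]
and the two conditions coincide when the other weights are equal. The solutions are $(p+2)/(3p-2)\le y_p\le3$. At the left endpoint, $\gamma_p=-(p-2)/(3p-2)$ and the other weights equal $4/(3p-2)<1/2$, so $Q\succeq0$ also holds.
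\end{proof}

\section{Numerical examples}

We adapt the localization task of \cite{sui}. All thresholds below are computed exactly from Section III.

Let $d_i(\theta)$ be the distance from agent $i$ to position $\theta$. Every view uses the signal structure $\mathcal N(d_i(\theta),1)$, but its signal is drawn from $\mathcal N(d_i(\theta^*)+\alpha_l\beta_i,1)$. The bias $\beta_i$ is unknown, while the sensitivity $\alpha_l\ge1$ of each view is known. With $\Delta_i=d_i(\theta)-d_i(\theta^*)$,
\[
K^l_i=\alpha_l\beta_i\Delta_i-\Delta_i^2/2.
\]
Assume that $\Delta\ne0$ for every false state. If $\beta=\Delta$ for some false state, every positive weight vector makes the limit \eqref{drift} positive, and learning fails. If $\sum_l\gamma_l\alpha_l=0$, the limit is $-\sum_i\pi_i\Delta_i^2/2$ whatever the bias. Every stable balanced or static network then finds the target.

\subsection{Learning with four biased views}

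\begin{example}
Let $\eps=1$ and $\alpha=(1,1,1,R)$ with $R>1$. The bias is cancelled by $\gamma=(q,q,q,-c)^\top$, where $c=1/(R-1)$ and $q=(1+c)/3$.

By the proof of Corollary \ref{four}b), this vector is safe for balanced networks exactly when $c\le1/5$, that is, $R\ge6$. At the threshold the weights are $(2,2,2,-1)/5$.

It is safe for switching networks exactly when $c\le1/8$, that is, $R\ge9$. Sufficiency was shown in Corollary \ref{four}a). For $c>1/8$, the matrix $M_0$ in \eqref{two} has the nonreal eigenvalues $q\pm\sqrt{q^2-3qc}$. The sequence $r(0^k)$ starts at one and obeys a recurrence with these roots, so it takes a negative value.
\end{example}

\subsection{Learning with two views and self-confidence}

\begin{example}
Let $\alpha=(1,2)$ and $\gamma=(2,-1)^\top$. Corollary \ref{four} rules out $\eps=1$. The exact safe ranges are as follows.
\begin{center}
\begin{tabular}{ll}
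\hline
Networks & Safe if and only if\\
\hline
Switching & $\eps\le1-2\sqrt2/3\approx0.0572$\\
Balanced & $\eps\le2/(13+\sqrt{153})\approx0.0788$\\
Static & $\eps\le5/61\approx0.0820$\\
\hline
\end{tabular}
\end{center}

For the first row, put $s=1-\eps$. Then
\[
M_0=\begin{bmatrix}2s&-1\\2&-s\end{bmatrix}
\]
has nonreal eigenvalues when $9s^2<8$, and in that case $r(0^k)$ takes a negative value. When $9s^2\ge8$, both $M_0$ and $M_1$ preserve the cone $|y'|\le\sqrt2\,y$, so $r\ge0$.

For the second row, the largest eigenvalues of $\eps^{-1}I-P$ and $\eps^{-1}I-Q$ are $(13+\sqrt{153})/2$ and $1$. For the third, $v=\eps(5-61\eps)$, and Theorem \ref{stat}c) applies throughout the stated range.

At $\eps=0.08$, the agents thus find the target on every static network. Yet a round-robin tournament of 16 agents is explosive for $\eps'$ close to $\eps$: at $\eps'=0.08$ and $\rho=1$, the left side of \eqref{robin} is about $1.002$.
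\end{example}

\section{Conclusion and future work}
The convergence theorem for multiview social learning extends beyond positive weights, and we have determined its exact range for switching and for balanced networks. The first range is governed by positivity of the repeat law, and the second by two matrix inequalities. For static networks with $\eps\max_l|\gamma_l|\le1/4$, only the variance of the repeat law matters. Without imposed self-confidence, a view can be subtracted safely only if at least three others are added.

Two questions remain open. For static networks with larger weights, the necessary and the sufficient conditions of Theorem \ref{stat} do not coincide, and we have no closed form for the boundary. For switching networks, Theorem \ref{switch} involves infinitely many words. Invariant cones settle the examples above, but we do not know a finite test for general weights.

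\end{document}
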